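\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\I}{\mathbb{I}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Sin}{\mathcal{S}_{\mathrm{in}}}
\newcommand{\Sout}{\mathcal{S}_{\mathrm{out}}}
\newcommand{\eqdef}{\triangleq}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Strong Coordination over a Line Network: A Counterexample and a Short Proof of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bloch and Kliewer stated inner and outer bounds on the rates of communication and common randomness with which three agents on a line can strongly coordinate their actions. We show that the inner bound is false. Adding one term to the sum-rate constraint repairs it, and the outer bound remains valid with this stronger constraint. We prove the corrected bounds for finite action alphabets, agents with private randomness, and the closure of the set of achievable rates. Auxiliary alphabets are unrestricted; finite ones suffice if the outer bound is replaced by its closure. The achievability proof is a single estimate of a Bhattacharyya coefficient, and uses only the Cauchy--Schwarz inequality, Jensen's inequality, and the weak law of large numbers.
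\end{abstract}

\section{Introduction}

Agents in a network are \emph{strongly coordinated} when their sequences of actions are close in variational distance to independent samples from a target distribution~\cite{CPC10}. The basic question is how much communication and common randomness this takes. For two agents the answer is known~\cite{Cuff13}. For three agents on a line, Bloch and Kliewer~\cite[Theorem~1]{BK13} stated an inner and an outer bound, which consist of the same seven rate constraints and differ by one Markov chain.

Several other works treat the line network. Satpathy and Cuff~\cite{SC15} solve a version with a secrecy constraint, using a superposition code in which part of the first message is forwarded. Vellambi, Kliewer, and Bloch~\cite{VKB18} construct layered codes, also with forwarding, for any number of hops. Like~\cite{BK13}, both follow the plan of~\cite{Cuff13}: one resolvability estimate shows that an idealized system produces the target distribution, a second shows that its first action is nearly independent of the common randomness, and the idealized system is then converted into a code. In a different direction, Yassaee, Aref, and Gohari analyze stochastic encoders directly by Jensen's inequality~\cite{YAG13}, and this method is applied to the Bhattacharyya coefficient in~\cite{YAG14,Yassaee15}.

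Our aim is a simpler proof of~\cite[Theorem~1]{BK13}. That theorem cannot be proved as stated, because \emph{its inner bound is false} (Corollary~\ref{cor:false}). We therefore prove it with one constraint tightened, which shrinks the inner bound and implies the original outer bound. The code is essentially a special case of the one in~\cite{VKB18}, and we claim no novelty for the rates it achieves. The simplification lies in the analysis: we apply the method of~\cite{YAG13,YAG14,Yassaee15} to the actual code, so that one inequality replaces all three stages above. No typical sets, variance computations, or resolvability lemmas are needed. We have not seen the counterexample or the stronger sum-rate converse elsewhere.

\section{Problem Statement and Main Results}

\subsection{Motivating scenario}

Suppose that Agent~1 is assigned a bit $D$ and a position $A$ on a ring with four sites. Agent~2 must take a position $B$ equal to $A$ or $A+1$, Agent~3 must repeat $D$, and Agents~2 and~3 must agree on a fresh bit $T$. Precisely, let $D,T,J$ be uniform bits and let $A$ be uniform on $\mathbb{Z}_4$, all independent. Set $B\eqdef A+J \bmod 4$ and
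\begin{equation}
X_1=(D,A),\quad X_2=(T,B),\quad X_3=(D,T).
\label{eq:example}
\end{equation}
The four bits in $(B,T,D)$ make the actions conditionally independent, and according to~\cite{BK13} a total rate of four bits per action suffices. However, $D$ has to cross both links, which suggests that it should be counted twice. We will prove that five bits are necessary.

\subsection{Problem setting and main result}

The action alphabets are finite, logarithms are in base two, and $Z\eqdef X_1X_2X_3$ has target distribution $q$. A single-letter distribution or channel evaluated on sequences denotes its memoryless extension. Agent~1 is given i.i.d.\ actions $X_1^n$ with distribution $q_{X_1}$. All agents observe a uniform random variable $M_0$, independent of $X_1^n$.

\begin{definition}
\label{def:code}
In a line coordination code of length $n$ and rates $(R_0,R_{12},R_{23})$, the variables $M_0$, $M_{12}$, $M_{23}$ range over sets of sizes $\lceil 2^{nR_0}\rceil$, $\lceil 2^{nR_{12}}\rceil$, $\lceil 2^{nR_{23}}\rceil$. Using independent private randomness,
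\begin{itemize}
\item Agent~1 produces $M_{12}$ from $(M_0,X_1^n)$;
\item Agent~2 produces $(M_{23},X_2^n)$ from $(M_0,M_{12})$;
\item Agent~3 produces $X_3^n$ from $(M_0,M_{23})$.
\end{itemize}
\end{definition}

Let $\tilde p_{Z^n}$ be the resulting distribution of the actions, and let $\V$ be the $L_1$ distance. A triplet of nonnegative rates is achievable if $\V(\tilde p_{Z^n},q_{Z^n})\to0$ for some sequence of codes with these rates and increasing length. The coordination capacity region $\calC(q)$ is the closure of the set of achievable triplets.

Private randomness and the closure are not written into the definitions of~\cite{BK13}. However, the code constructed there is randomized, and the closure is needed for non-strict rate inequalities even in lossless compression. Both conventions can only enlarge $\calC(q)$, so our outer bound and counterexample also hold without them.

Let $\Sout$ be the set of distributions $p$ of $(U,V,W,Z)$ such that $p_Z=q$ and
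\begin{equation}
X_1-UW-VX_2X_3,\qquad X_1X_2U-VW-X_3
\label{eq:markov}
\end{equation}
are Markov chains. Equivalently, $p_Z=q$ and
\begin{equation}
p(z|u,v,w)=p(x_1|u,w)\,p(x_2|u,v,w)\,p(x_3|v,w).
\label{eq:factor}
\end{equation}
Let $\Sin$ consist of those $p\in\Sout$ that also satisfy $U-W-V$. No cardinality bounds are given in~\cite{BK13}, and we allow $U,V,W$ to take values in arbitrary standard Borel spaces. The region $\calR(p)$ of~\cite{BK13} is defined by\footnote{Eq.~(4) of~\cite{BK13} has $X_2X_2X_3$ in place of $Z$ in~\eqref{eq:r4}; Eq.~(16) there shows this to be a misprint. Our counterexample applies to both readings.}
\begin{subequations}
\label{eq:region}
\begin{align}
R_0+R_{12}+R_{23}&\geq \I(UVW;Z),\label{eq:r1}\\
R_0+R_{12}&\geq \I(UW;Z),\label{eq:r2}\\
R_0+R_{23}&\geq \I(VW;Z),\label{eq:r3}\\
R_0&\geq \I(W;Z),\label{eq:r4}\\
R_{12}+R_{23}&\geq \I(UVW;X_1),\label{eq:r5}\\
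R_{12}&\geq \I(UW;X_1),\label{eq:r6}\\
R_{23}&\geq \I(VW;X_1).\label{eq:r7}
\end{align}
\end{subequations}
We define $\calR^+(p)\subseteq\calR(p)$ by replacing~\eqref{eq:r1} with
\begin{equation}
R_0+R_{12}+R_{23}\geq \I(UVW;Z)+\I(VW;X_1).
\label{eq:new}
\end{equation}

\begin{theorem}
\label{th:main}
For every $q$ on finite action alphabets,
\[
\bigcup_{p\in\Sin}\calR^+(p)\subseteq\calC(q)\subseteq\bigcup_{p\in\Sout}\calR^+(p).
\]
If $U,V,W$ are restricted to finite alphabets, the same holds with the right-hand union replaced by its closure.
\end{theorem}
\begin{IEEEproof}
The two inclusions are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}, respectively.
\end{IEEEproof}

The statement in~\cite{BK13} has $\calR$ in place of $\calR^+$, so its outer bound follows from Theorem~\ref{th:main}. We do not prove cardinality bounds, nor that the union over finite alphabets is closed.

\subsection{Applications}

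We first show that a correction is unavoidable.

\begin{corollary}
\label{cor:false}
For the target $q$ in~\eqref{eq:example}, the triplet $(1,2,1)$ belongs to $\calR(p)$ for some $p\in\Sin$, but every point of $\calC(q)$ satisfies $R_0+R_{12}+R_{23}\geq5$. Hence the inner bound of~\cite[Theorem~1]{BK13} is false.
\end{corollary}
\begin{IEEEproof}
Take $(U,V,W)=(B,T,D)$. The variables $U,V,W,J$ are independent, and
\[
X_1=(W,U-J),\quad X_2=(V,U),\quad X_3=(W,V),
\]
so $p\in\Sin$. The right-hand sides of~\eqref{eq:region} are, in order, $4,3,2,1,2,2,1$. Thus $(1,2,1)\in\calR(p)$.

Now let $p\in\Sout$ be arbitrary. By~\eqref{eq:factor}, the conditional support of $Z$ given $UVW$ is almost surely a product of three sets, contained in the support of $q$. On such a product $D$ and $T$ are constant, since each appears in two actions. The pair $(A,B)$ ranges over a rectangle on which $b-a\in\{0,1\}$. This rectangle has at most two points: each value of either coordinate is compatible with two values of the other, and two distinct values of $a$ have at most one compatible $b$ in common. Hence $\Ent(Z|UVW)\leq1$, and $\Ent(Z)=5$ gives $\I(UVW;Z)\geq4$. Moreover, $\I(VW;X_1)\geq\I(X_3;X_1)=1$ by~\eqref{eq:markov}. The right-hand side of~\eqref{eq:new} is therefore at least $5$, and the outer bound of Theorem~\ref{th:main} applies.
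\end{IEEEproof}

In contrast, the optimal communication rates announced in~\cite[Corollary~1]{BK13} are correct.

\begin{corollary}
\label{cor:projection}
There exists $R_0$ with $(R_0,R_{12},R_{23})\in\calC(q)$ if and only if $R_{12}\geq\I(X_1;X_2X_3)$ and $R_{23}\geq\I(X_1;X_3)$.
\end{corollary}
\begin{IEEEproof}
Necessity follows from~\eqref{eq:r6}, \eqref{eq:r7}, and data processing along~\eqref{eq:markov}. For sufficiency, take $U=X_2$, $V=W=X_3$, and $R_0$ large.
\end{IEEEproof}
\smallskip

\textbf{Insight 1: Forwarded information is paid for twice.} In the code of~\cite[Section~III]{BK13}, Agent~2 draws $M_{23}$ independently of what it receives, so $X_3^n$ is always independent of $X_1^n$. The step that fails there is the near-independence of $X_1^n$ and $M_0$: the codeword $W^n$ is a function of $M_0$ and in general carries information about $X_1^n$. The remedy is to let Agent~1 choose part of the index of $W^n$ and send it over both links, which produces the last term of~\eqref{eq:new}. A similar term appears in the inner bound of~\cite[Theorem~2]{SC15}. Its coefficient cannot be lowered to any $c\in[0,1)$, since the inner bound would then contain $(1,2+c,1)$ in Corollary~\ref{cor:false}.
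\smallskip

\textbf{Insight 2: The correction is sometimes free.} For $p\in\Sin$ we have $V-W-X_1$, so the added term equals $\I(W;X_1)$. Thus $\calR^+(p)=\calR(p)$ if $W$ is independent of $X_1$. The same holds if $\I(V;Z|UW)=0$, because~\eqref{eq:new} is then the sum of~\eqref{eq:r2} and~\eqref{eq:r7}. In these cases the whole of $\calR(p)$ lies in $\calC(q)$.

\section{Achievability Proof}
\label{sec:ach}

Fix $p\in\Sin$, a triplet in $\calR^+(p)$, and $\epsilon>0$. Let $t\eqdef\I(W;X_1)=\I(VW;X_1)$, so that $t\leq\min(R_{12},R_{23})$. We use indices $i,j,k,l$, which range from $1$ to
\begin{align*}
N_0&\eqdef\lceil2^{nR_0}\rceil,& N_1&\eqdef\lceil2^{n(t+\epsilon)}\rceil,\\
N_2&\eqdef\lceil2^{n(R_{12}-t)}\rceil,& N_3&\eqdef\lceil2^{n(R_{23}-t)}\rceil,
\end{align*}
respectively. Put $N_W\eqdef N_0N_1$, $N_{UW}\eqdef N_WN_2$, $N_{VW}\eqdef N_WN_3$, and $N=N_{UVW}\eqdef N_WN_2N_3$. The constraints of $\calR^+(p)$ give
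\begin{equation}
\begin{gathered}
N_S\geq2^{n(\I(S;Z)+\epsilon)},\quad S\in\{W,UW,VW,UVW\},\\
N_1\geq2^{n(\I(W;X_1)+\epsilon)},\quad N_1N_2\geq2^{n(\I(UW;X_1)+\epsilon)},
\end{gathered}
\label{eq:sizes}
\end{equation}
where the case $S=UVW$ uses~\eqref{eq:new}.

Draw codewords $W^n_{ij}$ independently from $p(w^n)$. Given these, draw all $U^n_{ijk}\sim p(u^n|W^n_{ij})$ and $V^n_{ijl}\sim p(v^n|W^n_{ij})$ independently. For $m=(i,j,k,l)$, write $C_m\eqdef(U^n_{ijk},V^n_{ijl},W^n_{ij})$. The common randomness is $i$, and the agents act as follows.
\begin{itemize}
\item Agent~1 selects and sends $(j,k)$ with probability proportional to $p(x_1^n|U^n_{ijk},W^n_{ij})$, as in~\cite{Cuff13}. If all these weights vanish, it sends $(1,1)$.
\item Agent~2 selects $l$ uniformly, draws its actions from $p(x_2^n|C_m)$, and sends $(j,l)$.
\item Agent~3 draws its actions from $p(x_3^n|V^n_{ijl},W^n_{ij})$.
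\end{itemize}

We measure the quality of this code by the Bhattacharyya coefficient $F\eqdef\sum_{z^n}\sqrt{\tilde p(z^n)q(z^n)}\leq1$. Writing $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}
\V(\tilde p_{Z^n},q_{Z^n})\leq2\sqrt{1-F^2}.
\label{eq:fidelity}
\end{equation}
It therefore suffices to show that $\E F\to1$.

Let $\hat p(m,z^n)\eqdef p(z^n|C_m)/N$ and, for $q(z^n)>0$, define
\begin{align*}
\Gamma&\eqdef\frac1{N_1N_2}\sum_{j,k}\frac{p(x_1^n|U^n_{ijk},W^n_{ij})}{q(x_1^n)},\\
\Lambda&\eqdef\frac1N\sum_{m}\frac{p(z^n|C_m)}{q(z^n)}.
\end{align*}
For a fixed codebook, $\Gamma$ is a function of $(i,x_1^n)$ and $\Lambda$ is a function of $z^n$. Whenever $\hat p(m,z^n)>0$, both are positive, and by~\eqref{eq:factor} the code produces $(m,z^n)$ with probability
\begin{multline*}
\frac{q(x_1^n)}{N_0}\cdot\frac{p(x_1^n|U^n_{ijk},W^n_{ij})}{N_1N_2\,q(x_1^n)\,\Gamma}\cdot\frac{p(x_2^n|C_m)}{N_3}\\
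\times p(x_3^n|V^n_{ijl},W^n_{ij})=\frac{\hat p(m,z^n)}{\Gamma}.
\end{multline*}
Summing over these $m$ gives $\tilde p(z^n)\geq\sum_m\hat p(m,z^n)/\Gamma$. By the definition of $\Lambda$, we also have $q(z^n)=\sum_m\hat p(m,z^n)/\Lambda$ unless the sum is empty. The Cauchy--Schwarz inequality yields
\begin{equation}
F\geq\sum_{m,z^n}\frac{\hat p(m,z^n)}{\sqrt{\Gamma\Lambda}},
\label{eq:key}
\end{equation}
where the sum is over the support of $\hat p$. (Almost surely $q(z^n)>0$ on this support, because $\E\,p(z^n|C_m)=q(z^n)$.)

We now average~\eqref{eq:key} over the codebook. By symmetry, every $m$ contributes as much as $\mathbf 1\eqdef(1,1,1,1)$. The average is thus $\E[(\Gamma\Lambda)^{-1/2}]$, evaluated at $i=1$ and at a sequence $Z^n$ drawn from $p(z^n|C_{\mathbf 1})$. Write $C_{\mathbf 1}=(U^n,V^n,W^n)$, and note that $(C_{\mathbf 1},Z^n)$ is i.i.d.\ with distribution $p$. The function $(\gamma\lambda)^{-1/2}=\exp(-\frac12\ln\gamma-\frac12\ln\lambda)$ is jointly convex, so Jensen's inequality gives
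\begin{equation}
\E F\geq\E\big[(\bar\Gamma\bar\Lambda)^{-1/2}\big],
\label{eq:jensen}
\end{equation}
where a bar denotes conditional expectation given $(C_{\mathbf 1},Z^n)$.

To compute these expectations, let $S$ list the codewords that $C_m$ shares with $C_{\mathbf 1}$ by construction. It is empty if $(i,j)\neq(1,1)$. Otherwise it contains $W$, together with $U$ if $k=1$ and with $V$ if $l=1$. Because $U-W-V$, the conditional distribution of $C_m$ given $(C_{\mathbf 1},Z^n)$ is $p(\,\cdot\,|S^n)$. The conditional expectation of $p(Z^n|C_m)$ is therefore $p(Z^n|S^n)$, which is $q(Z^n)$ for empty $S$. Each nonempty $S$ arises for at most a fraction $1/N_S$ of the indices, so
\[
\bar\Lambda\leq1+\sum_{S\in\{W,UW,VW,UVW\}}\frac{p(Z^n|S^n)}{N_S\,q(Z^n)}.
\]
The same count over $(j,k)$ gives
\[
\bar\Gamma\leq1+\frac{p(X_1^n|W^n)}{N_1\,q(X_1^n)}+\frac{p(X_1^n|U^n,W^n)}{N_1N_2\,q(X_1^n)}.
\]

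By the weak law of large numbers, $\frac1n\log\frac{p(Z^n|S^n)}{q(Z^n)}\to\I(S;Z)$ in probability, and likewise with $X_1$ in place of $Z$. The summands are integrable for any auxiliary alphabets, since $Z$ takes finitely many values. By~\eqref{eq:sizes}, all six fractions above tend to zero in probability, and~\eqref{eq:jensen} gives $\E F\to1$.

For each $n$, choose a codebook with $F\geq\E F$. The messages take $N_1N_2$ and $N_1N_3$ values, so by~\eqref{eq:fidelity} the triplet $(R_0,R_{12}+2\epsilon,R_{23}+2\epsilon)$ is achievable. Letting $\epsilon\to0$ proves $\calR^+(p)\subseteq\calC(q)$.

\section{Converse Proof}
\label{sec:conv}

Let $(R_0,R_{12},R_{23})\in\calC(q)$. By a diagonal argument, there are codes of increasing length $n$ whose rates tend to this triplet and for which $\V(\tilde p_{Z^n},q_{Z^n})\to0$. Put $K\eqdef M_0M_{12}$ and $L\eqdef M_0M_{23}$. By Definition~\ref{def:code},
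\begin{equation}
\tilde p(z^n|K,L)=\tilde p(x_1^n|K)\,\tilde p(x_2^n|K,L)\,\tilde p(x_3^n|L).
\label{eq:codefactor}
\end{equation}
Since $M_0$ is independent of $X_1^n$ and $X_1^n-K-M_{23}$ is a Markov chain, we have, up to terms $o(n)$,
\begin{align*}
n(R_0+R_{12})&\geq\Ent(K)\geq\I(K;Z^n),\\
n(R_0+R_{23})&\geq\Ent(L)\geq\I(L;Z^n),\\
nR_{12}&\geq\I(M_{12};X_1^n|M_0)=\I(K;X_1^n),\\
nR_{23}&\geq\Ent(M_{23}|M_0)\\
&=\Ent(L|K)+\I(M_{23};M_{12}|M_0)\\
&\geq\Ent(L|K)+\I(L;X_1^n).
\end{align*}
Adding the bounds on $R_0+R_{12}$ and $R_{23}$, and using $\Ent(K)+\Ent(L|K)\geq\I(KL;Z^n)$, gives the new constraint:
\[
n(R_0+R_{12}+R_{23})\geq\I(KL;Z^n)+\I(L;X_1^n)-o(n).
\]

We pass to single letters as in~\cite{Cuff13}. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. For $G\in\{K,L,KL\}$ and $Y\in\{Z,X_1\}$,
\begin{equation}
\begin{split}
\tfrac1n\I(G;Y^n)&\geq\tfrac1n\Ent(Y^n)-\Ent(Y_Q|GQ)\\
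&=\I(GQ;Y_Q)-o(1).
\end{split}
\label{eq:single}
\end{equation}
Indeed, $\frac1n\Ent(Y^n)$ and $\Ent(Y_Q)$ both tend to the entropy of $q_Y$, because two distributions on $s$ points at $L_1$ distance $\theta\leq\frac12$ have entropies within $\theta\log(s/\theta)$ of each other~\cite[Theorem~17.3.3]{CT06}.

The alphabets of $K$ and $L$ grow with $n$. To take a limit, we replace them by the posterior distributions
\[
U_n\eqdef\mathbb{P}(X_{1,Q}=\cdot\,|K,Q),\quad V_n\eqdef\mathbb{P}(X_{3,Q}=\cdot\,|L,Q),
\]
which lie in fixed probability simplices. By data processing, replacing $KQ$, $LQ$, $KLQ$ by $U_n$, $V_n$, $U_nV_n$ cannot increase the last mutual information in~\eqref{eq:single}. By~\eqref{eq:codefactor}, the distribution of $(U_n,V_n,Z_Q)$ is
\[
\mu_n(du,dv,x_2)\,u(x_1)\,v(x_3),
\]
where $\mu_n$ is the distribution of $(U_n,V_n,X_{2,Q})$. By compactness, $\mu_n$ converges weakly to some $\mu$ along a subsequence. The distribution of $(U_n,V_n,Z_Q)$ then converges weakly to
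\[
p\eqdef\mu(du,dv,x_2)\,u(x_1)\,v(x_3).
\]
This limit has $p_Z=q$ and satisfies~\eqref{eq:factor} with $W$ constant, so $p\in\Sout$.

On a compact metric space, relative entropy is jointly lower semicontinuous under weak convergence~\cite{Posner75}, and hence so is mutual information. The five rate bounds above therefore pass to the limit and give~\eqref{eq:r2}, \eqref{eq:r3}, \eqref{eq:r6}, \eqref{eq:r7}, and~\eqref{eq:new}. Constraint~\eqref{eq:r4} holds because $W$ is constant, and~\eqref{eq:r5} follows from~\eqref{eq:r6} and~\eqref{eq:markov}. Thus $(R_0,R_{12},R_{23})\in\calR^+(p)$, which proves the outer bound.

It remains to treat finite auxiliary alphabets. Draw $(U,V,X_2)$ from $\mu$. Given these, let $\tilde U$ and $\tilde V$ be independent lists of $r$ i.i.d.\ samples from the distributions $U$ and $V$. Let $X_1$ and $X_3$ be entries of $\tilde U$ and $\tilde V$ at independent uniform positions. Then $(U,V,Z)$ still has distribution $p$, and $(\tilde U,\tilde V,Z)$, with $W$ constant, defines an element $p_r$ of $\Sout$ with finite alphabets. For $G\in\{U,V,UV\}$, its sampled counterpart $\tilde G$, and $Y\in\{Z,X_1\}$,
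\begin{align*}
\I(\tilde G;Y)-\I(G;Y)&\leq\I(\tilde G;Z|G)\\
&\leq\I(\tilde U;X_1|U)+\I(\tilde V;X_3|V),
\end{align*}
because $(\tilde U,X_1)$ is independent of all other variables given $U$, and so is $(\tilde V,X_3)$ given $V$. Now $\I(\tilde U;X_1|U)$ is the expected difference between the entropy of the probability vector $U$ and that of the empirical distribution of $\tilde U$. It tends to zero as $r\to\infty$, by the law of large numbers and bounded convergence, and so does $\I(\tilde V;X_3|V)$. Hence $(R_0,R_{12},R_{23})$ lies in the closure of $\bigcup_r\calR^+(p_r)$. This completes the proof of Theorem~\ref{th:main}.

\end{document}
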